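# Self-Organized Aggregation without Computation Is Possible with Position Noise and Unequal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauci et al. (2014) proposed to gather a swarm of differential-drive robots that have no memory and a single binary line-of-sight sensor. Steinberg and Solovey (2025) proved that, without noise or slippage, every controller for such robots fails for some swarm, and argued that stronger robots are needed. We show that the same robots suffice when their motion is imperfect. In our model positions are subject to Brownian noise, wheel speeds have small random fixed offsets, and contacts are frictionless. The sensor is exact and headings have no Brownian noise. We prove that one fixed controller almost surely brings any number of robots, from any initial state and at any positive noise level, to a state that is connected up to a prescribed positive padding. The expected time is linear in the initial diameter, plus a swarm- and noise-dependent constant that we do not estimate. Up to a null set, we also determine all controllers that aggregate every swarm at every noise level. They form exactly one quarter of the control space, and the controller of Gauci et al. is not among them.

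## I. Introduction

Many animal groups stay together although each member follows a crude rule and perceives little. Swarm robotics asks how far this economy can be taken in machines. Its standard test case is aggregation, in which robots scattered over the plane must form one cluster without any landmark to meet at.

Robots that observe the positions of the others and compute with them can gather under quite general conditions [1], [2]. Gathering has also been studied with coarse directional sensors [3], [4]. These works treat the agents as points, so no agent obstructs another.

Gauci et al. [5] considered disc-shaped differential-drive (DD) robots whose only input is one bit, which tells whether a forward ray meets another robot. The robots store nothing. A controller is therefore *bimodal*: it consists of two wheel speeds for each value of the bit. Their controller $u_{prev}=(-0.7,-1,1,-1)$ clustered large swarms in simulation and on hardware, but their analysis covered at most two moving robots.

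Later theory for large swarms has been negative. Daymude et al. [6] found deadlocks of $u_{prev}$ for every $n\ge4$. Their simulations indicated that weak noise releases deadlocks while strong noise is harmful, and they left convergence under noise unproved. Steinberg and Solovey [7] then showed that, without noise, pushing or slippage, each bimodal controller fails for some $n$. They also simulated wheel-speed offsets and slippage, and took the results as evidence that more realistic dynamics cannot replace stronger robots.

It is not obvious that noise helps. It breaks deadlocks, but three or more diffusing robots in the unbounded plane need never come together. The controller must therefore hold the swarm together. This includes states with several distant clusters, whose members are occupied with one another and whose collective motion is unknown.

**Contribution.** We answer the aggregation question positively in a model with Brownian position noise, small fixed wheel offsets and frictionless contacts. Sensing is exact, headings have no Brownian noise, and aggregation means reaching a state that is connected up to a positive padding. Within this model:

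**(i)** We identify a class of bimodal controllers, called *trackers*, each of which almost surely aggregates any number of robots from any state at any positive noise level. To our knowledge, this is the first guarantee for these robots that holds for all $n$.

**(ii)** We bound the expected aggregation time by $nD/v_*+C_0$. Here $D$ is the initial diameter, $v_*$ is the lowest cruise speed, and $C_0$ is an unestimated constant independent of the initial state. The diameter also retains an exponential tail as time tends to infinity.

**(iii)** We prove that controllers that turn the same way in both modes, including $u_{prev}$, fail from widely spread states for every $n\ge3$ once the noise is strong enough.

**(iv)** We conclude that, outside a null set, trackers are the only controllers with the guarantee in (i).

Several ingredients come from earlier work. Controllers that turn in opposite directions in the two modes are known to produce rotating rings [8], [9]. The perimeter of the convex hull is a familiar measure of progress for point agents [10]. Brownian hard discs were constructed in [11], and our contact estimates follow the method of [11], [12]. Their long-time behavior under a pair attraction is studied in [13] for two and three discs. The passage from drift to exponential tails is Hajek's [14]. Our main new step (Lemmas 4 and 5) avoids analyzing the motion of clusters. It shows that no cluster can persist while there is a distant robot to pursue.

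## II. Preliminaries and Problem Definition

There are $n\ge2$ discs of radius $r$ in the plane. Robot $i$ has center $p_i$ and heading $\theta_i$, which we treat as a continuous real-valued function of time. Write
$$e(\theta)=(\cos\theta,\sin\theta),\qquad e^\perp(\theta)=(-\sin\theta,\cos\theta),\qquad d_{ij}=|p_i-p_j|\ge2r .$$
The diameter of the centers of a set $S$ of robots is $D_S$, and that of the whole swarm is $D$. As in [7], a state is *aggregated* if the discs of radius $r+\rho$ about the centers have a connected union. The padding $\rho>0$ is arbitrary and fixed.

The reading $s_i$ is $1$ if the ray from $p_i$ in direction $e(\theta_i)$ meets the interior of another robot, and $0$ if it misses all other robots. If the ray only grazes, we allow any value in $[0,1]$. This is the usual convention for rapid switching [15].

A controller $u=(u_{l,0},u_{r,0},u_{l,1},u_{r,1})\in\mathcal U=[-1,1]^4$ gives the forward speed and turning rate
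$$v(s)=\frac{u_{l,s}+u_{r,s}}2,\qquad \omega(s)=\frac{u_{r,s}-u_{l,s}}{d_{iw}}\qquad(s=0,1),$$
where $d_{iw}$ is the distance between the wheels. We extend both functions affinely to $[0,1]$.

We keep the hardware of [5], [7], but replace the ideal motion of [7] by three assumptions.

1. Each wheel has a fixed speed offset, drawn independently and uniformly from $[-\eta,\eta]$. This is static noise of the kind simulated in [7]. Robot $i$ thus runs a slightly perturbed controller, with functions $v_i,\omega_i$.
2. Positions are perturbed by independent planar Brownian motions $B_i$ with amplitude $\sigma>0$. This is a continuous-time counterpart of the motion noise in [6].
3. Contacts are frictionless. Touching robots may turn, slide and push each other.

The equations of motion are
$$dp_i=v_i(s_i)e(\theta_i)\,dt+\sigma\,dB_i+\sum_{j\ne i}\frac{p_i-p_j}{2r}\,dL_{ij},\qquad d\theta_i=\omega_i(s_i)\,dt. \tag{1}$$
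All processes are nonanticipating. The process $L_{ij}=L_{ji}$ is continuous and nondecreasing, starts at zero, and grows only when $d_{ij}=2r$.

Weak solutions exist. Start from the driftless system of [11], let each $\theta_i$ be the maximal solution of its scalar differential inclusion, and add the bounded drift by Girsanov's theorem. Our results hold for every solution, so uniqueness is not needed. Probabilities refer to (1) with the offsets held fixed.

**Problem 1.** Find $u\in\mathcal U$ with the following property for all sufficiently small $\eta>0$. For every $n\ge2$, every $\sigma>0$, almost every draw of the offsets and every initial state, the swarm reaches an aggregated state with probability one.

If $\omega(0)\omega(1)<0$, exactly one mixture of the two modes moves the robot in a straight line. Its signed speed is the *cruise speed*
$$\bar v=\frac{|\omega(1)|\,v(0)+|\omega(0)|\,v(1)}{|\omega(0)|+|\omega(1)|}.$$
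The following three open classes cover $\mathcal U$ up to a null set.

| Type | Condition | Example |
|---|---|---|
| Tracker | $\omega(0)\omega(1)<0$ and $\bar v>0$ | $(1,0.5,0.5,1)$ |
| Evader | $\omega(0)\omega(1)<0$ and $\bar v<0$ | $(-0.5,-1,-1,-0.5)$ |
| Spinner | $\omega(0)\omega(1)>0$ | $u_{prev}$ |

For a tracker or an evader, $v_i(s)=\bar v_i+\kappa_i\omega_i(s)$ for a constant $\kappa_i$. The point $q_i=p_i+\kappa_ie^\perp(\theta_i)$ therefore satisfies
$$dq_i=\bar v_i\,e(\theta_i)\,dt+\sigma\,dB_i+\sum_{j\ne i}\frac{p_i-p_j}{2r}\,dL_{ij}. \tag{2}$$
For these two types we write all arguments for $\omega_i(0)<0<\omega_i(1)$. For a robot with the opposite signs, the inequalities between its angles are mirrored.

Constants $C,c>0$ may change from line to line. They may depend on $n,r,\rho,\sigma$ and the controllers, but never on the initial state or the solution. Each estimate can therefore be restarted at a stopping time, conditionally on the past.

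We use two standard facts from stochastic calculus [16].

**(F1)** Call a continuous martingale $Z$ *tame* if $Z(0)=0$ and $d\langle Z\rangle\le C\,dt$. For such $Z$ and $g,x>0$,
$$\mathbb P\big(Z(t)\ge x+gt\text{ for some }t\big)\le e^{-2gx/C}.$$
In particular, $\sup_{[0,t]}|Z|$ has Gaussian tails.

**(F2)** Let $Y(t)=\sigma B(t)+\int_0^ta\,dt'$, with $a$ nonanticipating and $|a|\le A$. Then $\mathbb P(\sup_{[0,T]}|Y|\le\varepsilon)\ge c(A,T,\varepsilon)>0$. This follows from Girsanov's theorem and the Cauchy–Schwarz inequality.

## III. Contacts, Steering and Locking

In this section we show that contacts cannot move robots too quickly, that noise can rearrange a small group, and that a tracker does not lose a distant target.

### A. The effect of contacts

Let $p=(p_1,\dots,p_n)$, and write (1) as
$$dp=dW+\sum_{i<j}\nabla d_{ij}\,dL_{ij},$$
where $W$ is $\sigma B$ plus the integral of a bounded drift. Set $L=\sum_{i<j}L_{ij}$ and $K_t=\sup_{t'\le t}|p(t')-p(0)|$.

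**Lemma 1.** *The following hold for arbitrary controllers.*

*(a) There is a tame $Z$ with $L(t)\le C(1+t)+Z(t)$ for all $t$. Consequently, $\mathbb EK_t^2\le Ct^2$ for $t\ge1$, and $\mathbb Ee^{\lambda K_t}\le C(\lambda,t)$ for all $\lambda,t>0$.*

*(b) For all $N,\delta>0$ there is $h>0$ such that, with probability at least $1-\delta$, we have $|p(t)-p(t')|<r/4$ whenever $t,t'\in[0,N]$ and $|t-t'|\le h$.*

*Proof.* Let $\Lambda=4nr$, $f(d)=\Lambda(1-e^{-d/\Lambda})$ and $\Phi=\sum_{i<j}f(d_{ij})$. Where all distances exceed $r$, the function $\Phi$ and its first two derivatives are bounded.

Suppose $d_{ij}=2r$. The pair $ij$ contributes $2e^{-1/(2n)}\ge2-1/n$ to $\nabla\Phi\cdot\nabla d_{ij}$. The function $x\mapsto f(|x|)+|x|^2/(2\Lambda)$ is convex, so its gradient is monotone. Hence, for each third robot $m$, the pairs $im$ and $jm$ together contribute at least $-2r/\Lambda=-1/(2n)$. Therefore
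$$\nabla\Phi\cdot\nabla d_{ij}\ge3/2\quad\text{whenever }d_{ij}=2r. \tag{3}$$
Itô's formula for $\Phi$ now gives the bound on $L$. The moment bounds follow from (F1) and $K_t\le\sup_{[0,t]}|W|+\sqrt2L(t)$.

For (b), take a small $\gamma<r/4$ and suppose that $|W(t)-W(t_1)|\le\gamma^2$ on $[t_1,t_2]$. We claim that $|p(t)-p(t_1)|<\gamma$ there. If not, shorten the interval so that equality first occurs at $t_2$. Put
$$k(t)=p(t)-p(t_1)-W(t)+W(t_1)=\sum_{i<j}\int_{t_1}^t\nabla d_{ij}\,dL_{ij}.$$
Then $\gamma/2\le|k(t_2)|\le2\gamma$.

For small $\gamma$, (3) gives $\nabla\Phi(p(t_1))\cdot\nabla d_{ij}(p(t))\ge1$ at every contact in the interval. Thus
$$L(t_2)-L(t_1)\le\nabla\Phi(p(t_1))\cdot k(t_2)\le C\gamma .$$
At such a contact $d_{ij}(p(t_1))\ge d_{ij}(p(t))$, so Taylor's formula gives $(p(t)-p(t_1))\cdot\nabla d_{ij}(p(t))\le C\gamma^2$. Hence $k\cdot\nabla d_{ij}\le C\gamma^2$, and
$$\gamma^2/4\le|k(t_2)|^2=2\sum_{i<j}\int_{t_1}^{t_2}k\cdot\nabla d_{ij}\,dL_{ij}\le C\gamma^3 .$$
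This is impossible for small $\gamma$, which proves the claim. Part (b) follows from the uniform continuity of $B$ on $[0,N]$ and the bound on the drift. ∎

### B. Rearranging a group

Call $S$ an *$(M,R)$-cluster* if $D_S\le M$ and $d_{ij}\ge R$ for all $i\in S$, $j\notin S$. The second condition is void when $S$ is the whole swarm.

**Lemma 2.** *Fix $M,\varepsilon>0$ and points $(z_i)_{i\in S}$ with mutual distances greater than $2r$. There are $c,R_0>0$ such that, if $S$ is initially an $(M,R_0)$-cluster with centroid $o$, then with probability at least $c$ we have $|p_i(2)-o-z_i|\le\varepsilon$ for all $i\in S$.*

*Proof.* We first separate the robots. For $\gamma>0$ choose a smooth convex $f$ with $0\le f'\le2\gamma$ and with $f''\ge1$ on $[2r,2r+\gamma]$. The process $d_{ij}$ has quadratic variation $2\sigma^2t$, and its finite-variation part has total variation at most $C(t+L(t))$. By Itô's formula for $f(d_{ij})$ and Lemma 1(a), the expected time in $[0,1]$ with $d_{ij}<2r+\gamma$ is at most $C\gamma$.

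Let $\tau$ be the first time at which all distances are at least $2r+\gamma$. For small $\gamma$ and large $C_1$, the event $\{\tau\le1,\ K_\tau\le C_1\}$ has probability at least $1/2$.

The configurations of $S$ with all distances greater than $2r$ form an open connected set. Indeed, any two are joined by a path of configurations of distinct points, and we may dilate, follow the dilated path, and contract. On the event above, $(p_i(\tau)-o)_{i\in S}$ lies in a fixed compact subset of this set. A finite cover by balls yields a path $\zeta$ from $(p_i(\tau))$ to $(o+z_i)$, chosen measurably, with uniformly bounded length and uniformly positive clearance. Traverse it during $[\tau,2]$.

Apply (F2) to $Y_i(t)=W_i(t)-W_i(\tau)-\zeta_i(t)+\zeta_i(\tau)$ for $i\in S$, with a tolerance below both $\varepsilon$ and half the clearance. Until a robot of $S$ has a contact, $p_i=\zeta_i+Y_i$, so the first contact cannot be within $S$. A contact with an outside robot requires $2K_2\ge R_0-2r$. By Lemma 1(a), for large $R_0$ this removes at most half of the probability obtained so far. ∎

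### C. Locking onto a distant robot

An *initial bearing* of $j$ from $i$ is any real $\beta$ such that $e(\beta)$ points from $p_i(0)$ to $p_j(0)$. The next lemma shows that the ray cannot sweep past a distant robot, however narrow that robot appears.

**Lemma 3.** *Suppose all robots run trackers or evaders. For all $N,\varepsilon,\delta>0$ there is $R$ such that, on an event $\mathcal A$ of probability at least $1-\delta$, every ordered pair with $d_{ij}(0)\ge R$ satisfies the following.*

*(a) During $[0,N]$ the two robots do not touch, and the ray of $i$ meets $j$ only when $\theta_i$ is at distance less than $\varepsilon$ from an initial bearing of $j$.*

*(b) If $\beta$ is such a bearing and $\theta_i(t)\ge\beta+\varepsilon$ for some $t\le N$, then $\theta_i>\beta-\varepsilon$ throughout $[t,N]$.*

*Proof.* By Lemma 1, choose $h$ and $K$ so that the conclusion of Lemma 1(b) and the bound $K_N\le K$ hold together with probability at least $1-\delta$. This is the event $\mathcal A$.

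Let $\beta(t)$ be the continuous bearing of $j$ from $i$, with $\beta(0)=\beta$, and let $\alpha(t)=\arcsin(r/d_{ij}(t))$. Robot $j$ occupies the directions $[\beta(t)-\alpha(t),\beta(t)+\alpha(t)]$. For large $R$, on $\mathcal A$ this interval stays inside $(\beta-\varepsilon,\beta+\varepsilon)$, and $d_{ij}\ge R/2>2r$. This proves (a).

Let $\psi(t)=\theta_i(t)-\beta(t)$. If (b) fails, there are $t_1<t_2$ with $\psi(t_1)=0$, $\psi(t_2)=-\alpha(t_2)$, and $-\alpha<\psi<0$ in between. On $(t_1,t_2)$ the reading is $1$, so $\dot\theta_i=\omega_i(1)>0$.

Over a time of at most $h$, the vector $p_j-p_i$ changes by less than $r/2$. If $t_2-t_1\le h$, it follows that
$$\psi(t_2)\ge-\arcsin\frac r{2d_{ij}(t_2)}>-\alpha(t_2).$$
If $t_2-t_1>h$, then $\psi(t_1+h)\ge\omega_i(1)h-\arcsin(r/R)$, which is positive for large $R$. Both cases are contradictions. ∎

## IV. Aggregation for Any Number of Robots

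We now prove the main result. Let $T_{agg}$ be the first time at which the swarm is aggregated.

**Theorem 1.** *Let $n\ge2$ and $\sigma,\rho>0$. Suppose the robots obey (1), each runs a tracker, and their cruise speeds are pairwise distinct. Put $v_*=\min_i\bar v_i$. There are $C_0,c_0,\lambda>0$, independent of the initial state, such that the following hold from every initial state.*

*(a) The swarm aggregates almost surely, and*
$$\mathbb E\,T_{agg}\le\frac{nD(0)}{v_*}+C_0 .$$

*(b) The swarm remains cohesive:*
$$\limsup_{t\to\infty}\mathbb Ee^{\lambda D(t)}\le C_0,\qquad \liminf_{t\to\infty}\mathbb P(\text{aggregated at time }t)\ge c_0 .$$

We assume the hypotheses of the theorem throughout this section. We first show that in a very wide swarm, all robots are far from one another nearly all the time. We then show that in such states the convex hull shrinks at a linear rate.

### A. Isolated clusters dissolve

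**Lemma 4.** *Let $2\le|S|<n$ and $M>0$. There are $c>0$ and an integer $t_0$ with the following property. For every $N>t_0$ there is $R$ such that, if $S$ is initially an $(M,R)$-cluster, then with probability at least $c$ we have $D_S(t)>M$ for all $t\in[t_0,N]$.*

The essential point is that $c$ and $t_0$ do not depend on $N$.

*Proof.* Let $a$ be the robot of $S$ with the largest cruise speed, let $S'=S\setminus\{a\}$, and fix $b\in S'$. Put $g=\bar v_a-\max_{j\in S'}\bar v_j>0$. Choose $0<\varepsilon\le\pi/(4n)$ with $\bar v_a(1-\cos\varepsilon)\le g/4$. Let $G\ge10nr$ be a constant, to be fixed in the third phase. In this proof, "bearing" means an initial bearing from $a$ of a robot outside $S$.

We describe three successive events whose joint probability is at least some $c_1>0$, independent of $N$ and of $R$ once $R$ is large. We show that they imply the conclusion on the event $\mathcal A$ of Lemma 3. Taking $\delta=c_1/2$ in that lemma then finishes the proof.

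**Phase 1: placement.** Apply Lemma 2 with tolerance $r$. Place the targets of $S'$ in a row with spacing $5r$, and the target of $a$ at distance $G+2r$ from that of $b$. Put $o=p_b(2)$. With probability bounded below, at time $2$ the robots of $S'$ are at least $3r$ apart and within $5nr$ of $o$, and
$$p_a(2)=o+G'e(\theta_a(2)+\xi_0)$$
for some $G'\in[G,G+4r]$ and $\xi_0\in[0,2\pi)$.

**Phase 2: aiming.** Define reference paths
$$\zeta_j(t)=p_j(2)\quad(j\in S'),\qquad \zeta_a(t)=o+G'e(\theta_a(t)+\xi(t)),$$
where $\xi$ evolves as follows.

- It moves linearly from $\xi_0$ to $\pi$ during $[2,3]$.
- It stays at $\pi$ until the first time $\tau\ge3$ at which $\theta_a$ is at least $\pi/n$ from every bearing. We cap $\tau$ at $3+2\pi/\omega_a(1)$.
- It moves linearly to $0$ in time $h_0=\pi/(2n\max_s|\omega_a(s)|)$, and then stays at $0$.

Set $t_0=\lceil3+2\pi/\omega_a(1)+h_0+2\pi/|\omega_a(0)|\rceil$. The reference paths have bounded nonanticipating velocities. By (F2), with conditional probability bounded below,
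$$|W_i(t)-W_i(2)-\zeta_i(t)+\zeta_i(2)|\le r/4\qquad(i\in S,\ 2\le t\le t_0).$$
On this event and $\mathcal A$, no robot of $S$ has a contact during $[2,t_0]$, and $|p_i-\zeta_i|\le r/4$.

While $\xi=\pi$, the ray of $a$ passes within $r/2$ of $p_b$, so $\dot\theta_a=\omega_a(1)$. There are fewer than $n$ bearings modulo $2\pi$, so the required heading is reached no later than the cap. At time $\tau+h_0$, the heading $\theta^*=\theta_a(\tau+h_0)$ is still at least $\pi/(2n)>\varepsilon$ from every bearing.

From then until $t_0$, all of $S'$ is behind $a$. Let $\beta$ be the largest bearing below $\theta^*$. By Lemma 3(a), no outside robot is met by the ray when $\theta_a\in[\beta+\varepsilon,\theta^*]$. The heading therefore falls to $\beta+\varepsilon$ by time $t_0$, and it cannot rise above that value unless the ray meets $S'$. By Lemma 3(b), it cannot fall to $\beta-\varepsilon$. Thus
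$$|\theta_a(t)-\beta|\le\varepsilon \tag{4}$$
at time $t_0$, and afterwards up to time $N$ for as long as the ray of $a$ avoids $S'$.

**Phase 3: escape.** The vector $w=e(\beta)$ is determined by time $t_0$. For a small $\lambda>0$, put
$$x_i=q_i\cdot w,\qquad F=\frac1\lambda\log\sum_{j\in S'}e^{\lambda x_j},\qquad G_0=M+3r+2\max_i|\kappa_i| .$$
The function $F$ exceeds $\max_{S'}x_j$ by between $0$ and $\lambda^{-1}\log n$. Let $\tau'$ be the first time after $t_0$ at which $x_a-F\le G_0$.

Before $\tau'$ we have $(p_a-p_j)\cdot w>M+3r$ for every $j\in S'$. So $D_S>M$, robot $a$ does not touch $S'$, and its ray avoids $S'$ whenever $|\theta_a-\beta|\le\pi/2$. By continuity, (4) persists on $\mathcal A$ until $\min(\tau',N)$. By (2), the drift of $x_a$ in this period is at least $\bar v_a-g/4$.

Next we bound the growth of $F$, including the effect of pushing within $S'$. The weights $\mu_j=\partial F/\partial x_j$ are positive and sum to one. They satisfy $\partial\mu_j/\partial x_j\le\lambda$ and $|\mu_j-\mu_k|\le\lambda|x_j-x_k|$. A contact between $j,k\in S'$ moves $x_j$ and $x_k$ by opposite amounts, at a time when $|x_j-x_k|\le C$. Hence, in the same period,
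$$dF\le(\bar v_a-g)\,dt+C\lambda\,(dt+dL)+\sigma\sum_{j\in S'}\mu_j\,w\cdot dB_j .$$

Apply Lemma 1(a) from time $t_0$, and fix $\lambda$ so small that the middle term contributes a drift of at most $g/4$. At time $t_0$, Phase 2 gives $x_a-F\ge G/2-C$. We obtain
$$x_a(t)-F(t)\ge G/2-C+\tfrac g2(t-t_0)-Z(t-t_0) \tag{5}$$
for $t_0\le t\le\min(\tau',N)$. Here $Z$ is a sum of stochastic integrals with bounded integrands. It is a tame martingale, defined whether or not $\mathcal A$ occurs. Neither its constant nor $C$ depends on $G$, $N$ or $R$.

By (F1), we can fix $G$ so that, with conditional probability at least $1/2$, the right side of (5) exceeds $G_0$ for all $t\ge t_0$. This is the third event. On $\mathcal A$ it forces $\tau'>N$. ∎

Each visit to a clustered state thus has a fixed chance of being followed by a very long absence. This makes such visits rare.

**Lemma 5.** *Let $M,\delta>0$. For every sufficiently large integer $T$ there is $D_0$ such that $D(0)\ge D_0$ implies*
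$$\sum_{t=0}^{T-1}\mathbb P\Big(\min_{i\ne j}d_{ij}(t)\le M\Big)\le\delta T .$$

*Proof.* For $2\le k\le n$ define
$$f_k(M)=\limsup_{T\to\infty}\ \lim_{D_0\to\infty}\ \sup\ \frac1T\sum_{t=0}^{T-1}\mathbb P\big(D_S(t)\le M\text{ for some }S\text{ with }|S|=k\big),$$
where the supremum is over all solutions with $D(0)\ge D_0$. We show by downward induction that $f_k$ vanishes identically. The case $k=2$ is the lemma.

For $k=n$, use $D(t)\ge D(0)-2K_T$ and Lemma 1(a).

Now let $k<n$. Choose $c$ and $t_0$ from Lemma 4 that work for all sets of size $k$. Take any integer $N>t_0$ and a corresponding $R$. Fix $S$ with $|S|=k$. Call an integer time $t$ a *visit* if $S$ is then an $(M,R)$-cluster, and a *departure* if in addition $D_S>M$ throughout $[t+t_0,t+N]$.

Given the past, a visit is a departure with probability at least $c$. Two departures differ by less than $t_0$ or by more than $N$, so $[0,T)$ contains at most $t_0(T/N+1)$ of them. The expected number of visits is therefore at most $t_0(T/N+1)/c$.

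If $D_S(t)\le M$ but $t$ is not a visit, some $k+1$ robots have diameter at most $M+R$. Summing over $S$ gives
$$f_k(M)\le\frac{2^nt_0}{cN}+f_{k+1}(M+R)=\frac{2^nt_0}{cN}.$$
Since $c$ and $t_0$ do not depend on $N$, we may let $N\to\infty$. ∎

### B. Separated swarms contract

Let $P$ be the perimeter of the convex hull of the centers, with a segment counted twice. Cauchy's formula states that
$$P=\int_0^{2\pi}\max_i\,p_i\cdot e(\alpha)\,d\alpha .$$
In particular, $P$ is Lipschitz in $p$, and $2D\le P\le\pi D$.

**Lemma 6.** *There are an integer $N\ge1$ and $R>0$ such that, if all initial distances are at least $R$, then*
$$\mathbb E[P(N)-P(0)]\le-7v_*N/n .$$

*Proof.* Let $\mathcal A$ be the event of Lemma 3, with $\varepsilon<1$. The constants below do not depend on $N,\varepsilon,\delta$ or $R$.

**Motion of one robot.** Let $U_i\subset\mathbb R$ be the set of angles within $\varepsilon$ of an initial bearing of another robot from $i$. On $\mathcal A$ we have $\dot\theta_i=\omega_i(0)$ outside $U_i$. Lemma 3(b) gives $\theta_i(N)\ge\theta_i(0)-2\pi-2\varepsilon$. By a change of variables,
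$$|\omega_i(0)|\int_0^N\mathbf 1[\theta_i\notin U_i]\,dt=\int_{\theta_i(N)}^{\theta_i(0)}\mathbf 1[\alpha\notin U_i]\,d\alpha\le2\pi+2 . \tag{6}$$
There are no contacts on $\mathcal A$. By (2), the displacement $\Delta_i=p_i(N)-p_i(0)$ therefore satisfies
$$\Big|\Delta_i-\sigma B_i(N)-\bar v_i\int_0^Ne(\theta_i)\,dt\Big|\le2|\kappa_i| . \tag{7}$$

**Change of the perimeter.** Let $I_i$ be the arc of directions in which robot $i$ attains the maximum in Cauchy's formula at time $0$. Its length $\varphi_i$ is at most $\pi$, and $\sum_i\varphi_i=2\pi$. Put $\nu_i=\int_{I_i}e(\alpha)\,d\alpha$.

The maximizer in direction $\alpha$ can change by time $N$ only if $|(p_i(0)-p_j(0))\cdot e(\alpha)|\le2K_N$ for some pair. These directions have measure at most $CK_N/R$. In each of them, the new maximizer leads the old one by at most $2K_N$. Hence, on every sample path,
$$P(N)-P(0)\le\sum_i\nu_i\cdot\Delta_i+CK_N^2/R . \tag{8}$$

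Let $w$ be a unit vector from $p_i(0)$ toward another center. Then $I_i$ lies in the half-circle on which $e(\alpha)\cdot w\le0$, so
$$\nu_i\cdot w\le-\int_0^{\varphi_i}\sin\alpha\,d\alpha=-(1-\cos\varphi_i)\le-2\varphi_i^2/\pi^2 .$$
By Cauchy–Schwarz, $\sum_i2\varphi_i^2/\pi^2\ge8/n$. With (6) and (7), this shows that on $\mathcal A$
$$\sum_i\nu_i\cdot(\Delta_i-\sigma B_i(N))\le-8v_*N/n+C\varepsilon N+C .$$
The left side has second moment at most $CN^2$. The complement of $\mathcal A$ thus contributes at most $CN\sqrt\delta$ to its mean. Since $\mathbb EB_i(N)=0$, (8) yields
$$\mathbb E[P(N)-P(0)]\le-8v_*N/n+C\big(\varepsilon N+\sqrt\delta N+1+N^2/R\big).$$
Choose $\varepsilon$ and $\delta$ small, then $N$ large, and finally $R$ large. ∎

### C. Proof of Theorem 1

Take $N$ and $R$ from Lemma 6, and divide time into blocks of length $N$. If all distances exceed $R$ at the start of a block, the conditional mean change of $P$ over it is at most $-7v_*N/n$. Otherwise it is at most $CN$, by Lemma 1(a).

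Apply Lemma 5 with $M=R$, a small $\delta$, and a large multiple $T$ of $N$. There is then $D_0$ such that
$$\mathbb E[P(T)-P(0)]\le-\frac{7v_*T}n+CN\delta T\le-\frac{6v_*T}n\qquad\text{if }D(0)\ge D_0 . \tag{9}$$

**Part (a).** Let $\tau$ be the first nonnegative multiple of $T$ at which $D<D_0$. Since $P\ge0$, optional stopping in (9) gives
$$\mathbb E\tau\le\frac{nP(0)}{6v_*}\le\frac{nD(0)}{v_*}. \tag{10}$$
At time $\tau$, apply Lemma 2 to the whole swarm. Take as target a row with spacing $2r+\rho$, and take tolerance $\rho/4$. With probability at least some $c>0$, the swarm is aggregated at time $\tau+2$.

We also have $\mathbb ED(\tau+2)\le D_0+C$. By (10), the expected time from the start of one such attempt to the start of the next is at most a constant $C'$, conditionally on the past. The first $m$ attempts all fail with probability at most $(1-c)^m$. Hence $\mathbb ET_{agg}\le nD(0)/v_*+C'/c$.

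**Part (b).** By Lemma 1(a), $P(T)-P(0)$ has uniformly bounded exponential moments. Combine (9) with the inequality $e^x\le1+x+x^2e^{|x|}$. For small $\lambda$ and every initial state, we get
$$\mathbb Ee^{\lambda P(T)}\le(1-c)e^{\lambda P(0)}+C,$$
where the last term covers the case $D(0)<D_0$. Iterating, and using Lemma 1(a) between multiples of $T$, we obtain $\limsup_t\mathbb Ee^{\lambda P(t)}\le C$. This proves the first claim.

It follows that, for a fixed large $M$, we have $\mathbb P(D(t)\le M)\ge1/2$ at all late times. Lemma 2 then gives the second claim. ∎

**Discussion.** The linear dependence on $D(0)$ is optimal, since $\mathbb EK_t^2\le Ct^2$. The target in the last step is arbitrary. The same bound, with another $C_0$, therefore holds for reaching any neighborhood of a hexagonal packing up to translation, in the spirit of the compactness requirement of [6].

The controller supplies the cohesion, while the final step to a connected state relies on chance. The constant $C_0$ may be enormous when $n$ is large or when $\sigma$ or the speed differences are small. We do not claim that the swarm is connected most of the time. The next section shows that chance does not suffice without the right controller.

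## V. Nonaggregation of the Remaining Controllers

**Theorem 2.** *Let the robots obey (1).*

*(a) Suppose $n\ge3$ and every robot runs a spinner. There is $\sigma_0$ such that, for $\sigma\ge\sigma_0$,*
$$\mathbb P(T_{agg}<\infty)\le C\,D(0)^{-1/4}.$$
*The threshold $\sigma_0$ depends only on $n$, $r$, an upper bound on the $|v_i|$, and positive upper and lower bounds on the $|\omega_i|$.*

*(b) Suppose $n=2$ and both robots run evaders. For every $\sigma>0$,*
$$\mathbb P(T_{agg}<\infty)\le Ce^{-cD(0)} .$$

A spinner sees a robot at distance $d$ during a fraction of order $1/d$ of its time. Its attraction thus competes with diffusion, as in the Keller–Segel particle system [17]. We carry out the averaging by adding two bounded corrections to the sum of the distances. The first plays the role of the center of rotation in [5].

*Proof.* **Spinners.** In this part the constants do not depend on $\sigma$ or on the parameter $\ell\ge r$ introduced below. Let
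$$V_0=\sum_{i<j}d_{ij},\qquad J=\sum_{i<j}1/d_{ij}.$$
The Laplacian of $V_0$ is $2J$, and
$$|\nabla V_0|^2\le n(n-1)^2,\qquad V_0J\ge n^2(n-1)^2/4 .$$
By convexity of the norm, the argument for (3) gives $\nabla V_0\cdot\nabla d_{ij}\ge2$.

For an ordered pair $(i,j)$ put
$$x=\frac{(p_j-p_i)\cdot e(\theta_i)}\ell,\qquad y=\frac{(p_j-p_i)\cdot e^\perp(\theta_i)}\ell,\qquad z=\sqrt{x^2+y^2}=\frac{d_{ij}}\ell,$$
and define
$$G_{ij}=-\frac y{\sqrt{1+z^2}},\qquad H_{ij}=-\frac{x\arctan y}{1+z^2}.$$
Let $\chi_{ij}$ indicate that the ray of $i$ meets the closed disc of $j$. In that case $|y|\le1$. Since $\partial_{\theta_i}x=y$ and $\partial_{\theta_i}y=-x$,
$$\Big|\partial_{\theta_i}G_{ij}-\frac xz\Big|\le\frac1z,\qquad \partial_{\theta_i}H_{ij}=\frac{x^2/(1+y^2)-y\arctan y}{1+z^2}\ge\frac{\chi_{ij}}2-\frac3z . \tag{11}$$

Write $v_i(s)=k_i\omega_i(s)+m_is$, where $k_i=v_i(0)/\omega_i(0)$. Let $A_i$ have the sign of $\omega_i$ and absolute value $2(n-1)|m_i|/\min_s|\omega_i(s)|$. Set
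$$V=V_0+\Gamma,\qquad \Gamma=\sum_{i\ne j}(k_iG_{ij}+A_iH_{ij}).$$

The driving of robot $i$ contributes $-v_i(s_i)\sum_{j\ne i}x/z$ to the drift of $V_0$. By (11), the rotation of the terms $k_iG_{ij}$ cancels the part that comes from $k_i\omega_i$, up to $C\ell J$. The remaining part is at least $-(n-1)|m_i|\sum_j\chi_{ij}$, because $s_i\le\sum_j\chi_{ij}$. The rotation of the terms $A_iH_{ij}$ compensates for it, again up to $C\ell J$.

As functions of $(x,y)$, both corrections are bounded and have bounded gradients, and their second derivatives are at most $C/(1+z)$. So $|\Gamma|\le C$, its gradient in $p$ is at most $C/\ell$, and its Laplacian is at most $CJ/\ell$ in absolute value.

For large $\ell$, contacts can therefore only increase $V$, and its drift is at least
$$\big(\sigma^2(1-C/\ell)-C\ell\big)J .$$
Fix $\ell$ large and then $\sigma_0$ large. For $\sigma\ge\sigma_0$ the drift is then at least $0.98\sigma^2J$, and $d\langle V\rangle/dt\le1.02\sigma^2n(n-1)^2$.

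Choose $M$ so large that $V_0\ge M$ excludes aggregation and implies $0.98V_0\le V\le2V_0$. In this region, since $n\ge3$,
$$V\cdot\operatorname{drift}(V)\ge0.72\,\sigma^2n(n-1)^2>\frac58\,\frac{d\langle V\rangle}{dt}.$$
By Itô's formula, $V^{-1/4}$ is a bounded supermartingale until $V_0$ reaches $M$. The probability of reaching $M$ is thus at most $CV_0(0)^{-1/4}\le CD(0)^{-1/4}$.

**Evaders.** Equations (6) and (7) do not use the signs of the cruise speeds or their distinctness. Let $w$ be the initial unit vector from robot $1$ to robot $2$. Then $D(N)-D(0)\ge w\cdot(\Delta_2-\Delta_1)$. As in Lemma 6, for $D(0)\ge R$ we obtain
$$\mathbb E[D(N)-D(0)]\ge(|\bar v_1|+|\bar v_2|)N-C\big(\varepsilon N+\sqrt\delta N+1\big).$$
Choose the parameters so that this is at least $1$. By Lemma 1(a), for small $\lambda$ we then have
$$\mathbb Ee^{-\lambda D(N)}\le(1-c)e^{-\lambda D(0)}\qquad\text{if }D(0)\ge R .$$

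Let $m^*$ be the first $m$ with $D(mN)<R$. It follows that
$$\mathbb P(m^*<\infty)\le e^{-\lambda(D(0)-R)},\qquad \mathbb E\big[e^{-\lambda D(mN)};\,m<m^*\big]\le(1-c)^me^{-\lambda D(0)} .$$
By Lemma 1(a), the conditional probability of aggregating during $[mN,(m+1)N]$ is at most $Ce^{-\lambda D(mN)}$. Summing over $m<m^*$ and adding $\mathbb P(m^*<\infty)$ proves (b). ∎

**Corollary 1.** *Every tracker solves Problem 1, and no spinner or evader does. Up to a null set, the solutions are therefore exactly the trackers, which occupy one quarter of the volume of $\mathcal U$.*

*Proof.* The three classes are open. So there is $\eta_0$, depending only on $u$, below which every robot has the same type as $u$ and its speeds and turning rates obey uniform bounds.

For a tracker, the offsets add constants $a_i$ to $v$ and $b_i$ to $\omega$. The pairs $(a_i,b_i)$ are independent and have a density. The cruise speeds $\bar v_i=\bar v+a_i-\kappa b_i$ are thus almost surely distinct, and Theorem 1 applies. For a spinner or an evader, Theorem 2 gives $n$ and $\sigma$ for which aggregation fails with positive probability from every sufficiently wide state.

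Exchanging the two wheel speeds in mode $1$ preserves volume and negates $\omega(1)$. So half of $\mathcal U$ has $\omega(0)\omega(1)<0$. Applying $(u_l,u_r)\mapsto(-u_r,-u_l)$ in both modes preserves volume and $\omega$, and negates $v$. It therefore exchanges trackers and evaders. ∎

**Discussion.** The two-robot controller $u^*=(-a,a,b,b)$ of [7] has $\omega(1)=0$ and lies in the unclassified null set. However, $(-a,a,b,b-\epsilon)$ is a tracker for every $0<\epsilon\le b$. In our model, an arbitrarily small change to $u^*$ thus extends its guarantee from two robots to all swarms. This does not contradict the impossibility theorem of [7], which concerns noiseless motion without slippage. It shows that the impossibility depends on the motion model and is not forced by the one-bit sensor or the lack of memory.

## VI. Future Work

Distinct cruise speeds are used only in Lemma 4, where they let one robot outrun its cluster. Whether Theorem 1 holds for exactly identical robots remains open. Sensor errors and Brownian heading noise are also not covered, because they break the lock in Lemma 3. The same is true of spinners under weak noise, including $u_{prev}$.

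The most important remaining question is quantitative. It is not known whether a bimodal controller can reach a connected state in time polynomial in $n$, or keep a large swarm connected most of the time. If neither is possible, additional sensing or memory would be needed for efficient aggregation, even though aggregation itself does not require them.
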